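# One Particle Suffices for Gibbs Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop methods minimize a function of a Gibbs distribution by moving Langevin particles and model parameters together. For nonconvex objectives, the averaged squared gradient of the infinite-particle flow decays as $1/T$. Existing guarantees for $n$ particles either contain an additional term of order $1/n$ or decay more slowly. We show that a single particle attains the rate $1/T$, with a constant time-scale parameter. The empirical measure is replaced by a signed measure on the past of the particle, corrected by Stein control variates learned online from that same particle. The proof uses no log-Sobolev inequality or spectral gap. It requires that the control variates represent the Poisson solutions of the relevant test functions. We verify this for Sobolev-smooth models on the torus, and on $\mathbb R^d$ at a logarithmic cost. We also give a discrete-time method that reaches gradient norm $\delta$ with $O(\delta^{-2}+\sigma^2\delta^{-3})$ evaluations of the observables, where $\sigma^2$ is the variance left by the control variates.

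## 1 Introduction

Fitting an energy-based or latent-variable model, or tuning a sampler to a reward, leads to a problem of the form

$$\min_{\theta\in\mathbb R^p}\ell(\theta),\qquad \nabla\ell(\theta)=\Gamma(\pi(\theta),\theta),\qquad \pi(\theta)\propto e^{-V(\cdot,\theta)}.\tag{1}$$

The state space $\mathcal X$ is $\mathbb R^d$ or the torus $\mathbb T^d$. The functions $V$ and $\ell\ge0$ are $C^1$, and $\ell$ need not be convex.

**Gibbs gradient descent (GGD).** The scheme of Marion et al. (2025) runs $n$ Langevin particles for the current potential and inserts their empirical measure in $\Gamma$:

$$dX^i_t=-\nabla_1V(X^i_t,\theta_t)\,dt+\sqrt2\,dB^i_t,\qquad \dot\theta_t=-\varepsilon\,\Gamma\Big(\frac1n\sum_{i=1}^n\delta_{X^i_t},\theta_t\Big).\tag{2}$$

Under a log-Sobolev inequality (LSI), Zekri, Korba and Boullé (2026) bound $T^{-1}\int_0^T\mathbb E\|\nabla\ell(\theta_t)\|^2dt$ by $C/T$ for $n=\infty$, and by $C(1/T+1/n)$ for finite $n$. By this bound, gradient norm $\delta$ costs a total Langevin time $nT$ of order $\delta^{-4}$. They propose Stein control variates to reduce the constant in front of $1/n$. They leave open any guarantee out of equilibrium, with coefficients fitted on the particles themselves, or in discrete time.

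The underlying question is whether the rate of the ideal flow requires many particles at all. We show that it does not.

**Contributions.**

1) We construct from one Langevin trajectory a signed measure that tracks $\pi(\theta_t)$ along any adapted parameter path. Its error is controlled by the speed of the parameter and contains no Monte Carlo term (Theorem 3.1).
2) We deduce that one-particle GGD has the rate $C/T$ for all $T$, at constant $\varepsilon$ and without an LSI (Theorem 3.2). The Langevin time falls from $\delta^{-4}$ to $\delta^{-2}$.
3) We verify the assumptions for Sobolev-smooth models (Theorem 3.3), and show that the smoothness threshold for our estimator is sharp (Proposition 3.1).
4) For a mixing sampler, we give a discrete-time method that uses one evaluation of the observables per update and allows imperfect control variates (Theorem 4.1).

**Organization of the paper.** Section 2 reviews earlier work and states the assumptions. Sections 3 and 4 treat continuous and discrete time. All proofs are in the appendix.

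## 2 Preliminaries

### 2.1 Related work

Finite-particle errors also appear in the analyses of Caprio et al. (2025) and Zhang and Akyildiz (2026), under concavity or dissipativity conditions. Cuin et al. (2026) reweight particles by sequential Monte Carlo and prove rates for the scheme with exact expectations. When $\Gamma$ is linear in the measure, decreasing step sizes remove the plateau and give a squared gradient of order $K^{-1/2}\log K$ after $K$ steps (Karimi et al., 2019). With independent samples, variance reduction gives $K^{-2/3}$ (Fang et al., 2018), which is optimal for unstructured noise (Arjevani et al., 2023). We go below this rate by using regularity in $x$.

Jadbabaie et al. (2020) and Nobile et al. (2025) exploit such regularity for strongly convex objectives and a fixed, known distribution. For a fixed Gibbs target, kernel Stein control variates beat the Monte Carlo rate (Oates et al., 2017), including along uniformly ergodic chains (Oates et al., 2019). In our setting the target moves, and its motion depends on the samples.

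Several ingredients are borrowed:

- Reweighting old samples follows Geyer and Thompson (1992) and Carbone et al. (2023).
- The coefficients follow average-cost temporal-difference learning (Tsitsiklis and Van Roy, 1999), which Henderson et al. (2003) used to fit control variates. See Brosse et al. (2018) for Langevin control variates.
- Correcting a Lyapunov function by a Poisson solution is classical (Benveniste et al., 1990). Schapire and Warmuth (1996) analyzed discounted temporal-difference learning without statistical assumptions.
- Section 4 uses online regression against a moving target (Herbster and Warmuth, 2001) and derivative-corrected momentum (Tran and Cutkosky, 2022).

To our knowledge, the tracking inequality and the resulting one-particle rates are new.

### 2.2 Regularity assumptions

Let $\mathcal G$ be a separable Hilbert space of continuous test functions with $\sup|f|\le\|f\|_{\mathcal G}$, and let $\mathcal E$ be its dual. Probability measures define elements of the unit ball of $\mathcal E$. Zekri et al. work with $\mathcal G=H^s$ and $\mathcal E=H^{-s}$, for $s>d/2$. For $a\in\mathbb R^p$, write $g_{\theta,a}=\langle\nabla_2V(\cdot,\theta),a\rangle$.

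**Assumption 2.1 (Test functions).** *There are $L,L_\Gamma>0$ such that, for all $\theta$, $a$, $f\in\mathcal G$ and probability measures $\nu,\nu'$,*

$$\|g_{\theta,a}\|_{\mathcal G}\le L\|a\|,\qquad \|g_{\theta,a}f\|_{\mathcal G}\le L\|a\|\|f\|_{\mathcal G},\qquad \|\Gamma(\nu,\theta)-\Gamma(\nu',\theta)\|\le L_\Gamma\|\nu-\nu'\|_{\mathcal E}.$$

We extend $\Gamma$ to $\mathcal E$, with the same Lipschitz constant, by projecting onto the closure of the convex set of probability measures.

Let $\mathcal L_\theta=\Delta-\nabla_1V(\cdot,\theta)\cdot\nabla$ be the Langevin generator. Fix a $C^2$ feature map $\psi$ from $\mathcal X$ to the unit sphere of a separable Hilbert space $\mathcal H$, such as the feature map of a smooth translation-invariant kernel. Our control variates are the coordinates of $\mathcal L_\theta\psi$. Norms of operators are Hilbert–Schmidt norms.

**Assumption 2.2 (Control variates).** *There are $R\ge1$, a known locally bounded function $\beta\ge0$, and operators $U_\theta:\mathcal H\to\mathcal E$ such that, for all $x,\theta,\theta'$,*

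$$\|\delta_x-\pi(\theta)-U_\theta\mathcal L_\theta\psi(x)\|_{\mathcal E}\le\beta(x),\qquad \|U_\theta\|\le R,\qquad \|U_\theta-U_{\theta'}\|\le RL\|\theta-\theta'\|.$$

For $\beta=0$, this says that $u=\langle f,U_\theta\psi\rangle$ solves the Poisson equation $\mathcal L_\theta u=f-\langle f,\pi(\theta)\rangle$ for each $f\in\mathcal G$. The operators $U_\theta$ are unknown to the algorithm. The function $\beta$ allows for finite feature sets.

## 3 Analysis of one-particle Gibbs gradient descent

### 3.1 The one-particle flow

Write $g_t=g_{\theta_t,\dot\theta_t}$. Differentiating the Gibbs density gives $\frac d{dt}\pi(\theta_t)=\mathcal T_t(\pi(\theta_t))$, where

$$\mathcal T_t(\nu)=[\langle g_t,\nu\rangle]\,\nu-g_t\nu .$$

Here $g_t\nu$ is defined by duality. The bracket clips a number to $[-L\|\dot\theta_t\|,L\|\dot\theta_t\|]$, which has no effect when $\nu$ is a probability measure.

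The flow maintains an estimate $\nu_t\in\mathcal E$ of $\pi(\theta_t)$, coefficients $W_t:\mathcal H\to\mathcal E$, and a gain $\alpha_t>0$. Define the residual and the forgetting rate by

$$r_t=\delta_{X_t}-\nu_t-W_t\mathcal L_{\theta_t}\psi(X_t),\qquad \lambda_t=\tfrac12\alpha_t+14L\|\dot\theta_t\|+\beta(X_t).$$

Starting from deterministic $X_0,\theta_0$ and from $\nu_0=\delta_{X_0}$, $W_0=0$, $\alpha_0=1$, we run

$$dX_t=-\nabla_1V(X_t,\theta_t)\,dt+\sqrt2\,dB_t,\tag{3a}$$
$$\dot\nu_t=\tfrac{25}{24}\alpha_tr_t+\mathcal T_t(\nu_t),\tag{3b}$$
$$\dot W_t=-\tfrac1{24}\,r_t\otimes\psi(X_t)-\lambda_tW_t,\tag{3c}$$
$$\dot\alpha_t=\alpha_t(\lambda_t-\alpha_t),\tag{3d}$$
$$\dot\theta_t=-\varepsilon\,\Gamma(\nu_t,\theta_t).\tag{3e}$$

Thus $\nu_t$ is a signed measure on $\{X_u:u\le t\}$. Its memory $1/\alpha_t$ lengthens when the parameter slows down.

Our bounds apply to every global solution, weak or strong. One exists if $\Gamma$ is bounded, the coefficients are locally Lipschitz in $(\nu,W,\alpha,\theta)$, and $\nabla_1V$ is Lipschitz in $\theta$ uniformly in $x$. Indeed, (3b)–(3e) then define a non-anticipating functional of the path of $X$, and Girsanov's theorem applies.

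### 3.2 Convergence

**Theorem 3.1 (Tracking).** *Under Assumptions 2.1 and 2.2, let $\theta_t$ be any adapted process with locally Lipschitz paths, and let (3a)–(3d) hold. For every bounded stopping time $\tau$,*

$$\mathbb E\int_0^\tau\|\nu_t-\pi(\theta_t)\|_{\mathcal E}^2\,dt\le(700R)^2\Big(1+\mathbb E\int_0^\tau\big(L^2\|\dot\theta_t\|^2+\beta(X_t)^2\big)dt\Big).$$

For $\beta=0$, this has the same form as the estimate that an LSI gives for the law of infinitely many particles. It therefore yields the same optimization rate.

**Theorem 3.2 (One-particle GGD).** *Under Assumptions 2.1 and 2.2, let $0<\varepsilon\le(700RLL_\Gamma)^{-1}$. The flow (3) satisfies, for all $T>0$,*

$$\frac1T\int_0^T\mathbb E\|\nabla\ell(\theta_t)\|^2dt\le\frac{2\ell(\theta_0)}{\varepsilon T}+\frac{(700RL_\Gamma)^2}{T}\Big(1+\int_0^T\mathbb E\beta(X_t)^2dt\Big).$$

*In particular, if $\beta=0$, then $\int_0^\infty\mathbb E\|\nabla\ell(\theta_t)\|^2dt<\infty$.*

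The dimensions $d$ and $p$ enter only through the stated constants. The mechanism is already informative when the parameter does not move.

**Corollary 3.1 (Fixed target).** *Under Assumption 2.2, if $\theta_t\equiv\theta$ and $\beta$ is constant, then (3a)–(3d) give*

$$\mathbb E\|\nu_t-\pi(\theta)\|_{\mathcal E}^2\le1250R^2\Big(\frac1{t+2}+\beta\Big)^2.$$

For $\beta=0$, the error is of order $1/t$ from any starting point, compared with $1/\sqrt t$ for a time average.

### 3.3 Sobolev-smooth models

Write $V=\widetilde V$ on $\mathbb T^d$ and $V=\|x\|^2/2+\widetilde V$ on $\mathbb R^d$.

**Assumption 3.1.** *For an integer $s>d/2$ and a constant $M$, the $x$-derivatives of $\widetilde V$ of orders $1$ to $s+1$ are bounded by $M$, and $\|g_{\theta,a}\|_{H^{s+1}}\le M\|a\|$, for all $\theta$ and $a$.*

**Theorem 3.3 (Smooth models).** *Suppose that Assumption 3.1 holds, together with one of the following conditions, uniformly in $\theta$.*

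*(a) $\Gamma$ is $H^{-s}$-Lipschitz, and $s>d-2$.*

*(b) $V(x,\theta)=V_0(x)+\langle\vartheta(\theta),\phi(x)\rangle$ and $\Gamma(\nu,\theta)=H_\theta(\langle\phi,\nu\rangle)$, where $\phi\in H^s(\mathcal X;\mathbb R^q)$, $D\vartheta$ is bounded, and $H_\theta$ is Lipschitz.*

*For each $T\ge2$, one can choose trigonometric features $\psi$, a function $\beta$ and a constant $\varepsilon$ such that*

$$\frac1T\int_0^T\mathbb E\|\nabla\ell(\theta_t)\|^2dt\le\begin{cases}C/T&\text{on }\mathbb T^d,\\ C(\log 2T)^C/T&\text{on }\mathbb R^d.\end{cases}$$

*Here $C$ depends only on $d,s,X_0,\ell(\theta_0)$ and the bounds in the hypotheses. On $\mathbb T^d$, in case (b) or if $s>d$, a single choice with $\beta=0$ works for all $T$.*

Case (a) needs no finite-observable structure. Case (b) covers curved exponential families at any integer smoothness $s>d/2$. Further observables, such as a reward, can be appended to $\phi$.

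The threshold $d-2$ comes from the geometry of a diffusion path.

**Proposition 3.1 (Lower bound).** *Let $d\ge3$, $V=0$ on $\mathbb T^d$, and let $s>d/2$ be real. For $T\ge1$, every random signed measure $\nu$ carried by $\{X_t:t\le T\}$ satisfies*

$$\mathbb E\|\nu-\pi\|^2_{H^{-s}}\ge c_{d,s}\,T^{-2s/(d-2)}.$$

Hence no weighting of the trajectory attains the rate of Corollary 3.1 in $H^{-s}$ when $s<d-2$.

**Remark 3.1.** Assumption 2.2 concerns only the test functions, so $R$ can be moderate when the particle is metastable. Take $V=(\Lambda+\tanh\theta)\cos2x$ on the circle, with $\Lambda>1$, and let $\mathcal G$ consist of the even $\pi$-periodic functions in $H^2$. The LSI constant is exponentially small in $\Lambda$. For centered $f$, the Poisson solution satisfies $u'(x)=\int_0^xe^{V(x)-V(y)}f(y)\,dy$. This is bounded uniformly in $\Lambda$, because $V$ decreases on $[0,\pi/2]$. Differentiating the Poisson equation and using (5) below shows that $R$ is polynomial in $\Lambda$.

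**Scope of the guarantee.** The resource saved in this section is Langevin time. The flow stores its trajectory, and in general it re-evaluates $\nabla_2V$ and the observables on stored points. In case (b), the stored values $\phi(X_u)$ suffice. The next section avoids re-evaluation for general models, at the price of a mixing assumption.

## 4 Discrete-time control-variate GGD

Let $\Gamma(\nu,\theta)=H_\theta(\langle\Phi^\theta,\nu\rangle)$, with $\Phi^\theta$ of class $C^1$ in $\theta$, and set $m(\theta)=\langle\Phi^\theta,\pi(\theta)\rangle$. Define the extended observable

$$G^\theta=\big(\Phi^\theta,\ \partial_\theta\Phi^\theta-\Phi^\theta\nabla_2V^\top,\ \nabla_2V\big).$$

Its mean $\bar G_\theta=(m,\bar G^2,\bar G^3)$ under $\pi(\theta)$ determines the derivative

$$Dm=\bar G^2+m\,(\bar G^3)^\top.\tag{4}$$

Let $\Psi^\theta:\mathcal X\to\mathcal H$ be any control variates with $\|\Psi^\theta\|\le1$ and zero mean under $\pi(\theta)$.

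**Assumption 4.1.** *For some $R\ge1$, we have $\|G^\theta\|\le R$, and $(\theta,m)\mapsto H_\theta(m)$ is $R$-Lipschitz. There are operators $A_\theta$ such that $Q_\theta=(\bar G_\theta,A_\theta)$ has norm at most $R$, is $R$-Lipschitz in $\theta$, and satisfies*

$$\mathbb E_{\pi(\theta)}\|G^\theta-\bar G_\theta-A_\theta\Psi^\theta\|^2\le\sigma^2.$$

Let $\Pi$ denote projection onto the centered ball of radius $R$.

**Algorithm 1.** Start from $\widehat m_0=0$ and $\widehat Q_0=(\widehat G_0,\widehat A_0)=0$. For $k=0,\dots,K-1$:

1. Move the particle to $X_k$ with a sampler for $\pi(\theta_k)$. Evaluate $G_k=G^{\theta_k}(X_k)$ and $\Psi_k=\Psi^{\theta_k}(X_k)$.
2. Form $Y_k=(Y^1_k,Y^2_k,Y^3_k)=G_k-\widehat A_k\Psi_k$ and $r_k=Y_k-\widehat G_k$.
3. Set $\widehat Q_{k+1}=\Pi\big(\widehat Q_k+\frac14r_k\otimes(1,\Psi_k)\big)$.
4. Set $a_k=-\eta H_{\theta_k}(\widehat m_k)/\|H_{\theta_k}(\widehat m_k)\|$, with $0/0=0$, and $\theta_{k+1}=\theta_k+a_k$.
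5. Set $\widehat m_{k+1}=\Pi\big(\widehat m_k+2R\eta(Y^1_k-\widehat m_k)+(Y^2_k+\widehat m_k(Y^3_k)^\top)a_k\big)$.

**Theorem 4.1 (Discrete time).** *Under Assumption 4.1, let $0<\eta\le1/(2R)$. Suppose that, given the past, the law of $X_k$ is within total variation distance $\eta$ of $\pi(\theta_k)$. Then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla\ell(\theta_k)\|\le\frac{\ell(\theta_0)}{K\eta}+C\Big(\frac1{K\eta}+\eta+\sigma\sqrt\eta\Big),$$

*where $C$ depends only on $R$. For $\eta=\min\{K^{-1/2},(\sigma K)^{-2/3}\}/(2R)$, the right-hand side is at most $\delta$ after $K=O(\delta^{-2}+\sigma^2\delta^{-3})$ updates.*

If the sampler is uniformly ergodic, uniformly in $\theta$, it needs $O(\log K)$ steps per update. On $\mathbb T^d$, under Assumption 3.1, one can take $\sigma=0$ whenever $\theta\mapsto G^\theta$ is bounded and Lipschitz in $H^s$ (Appendix D). The cost is then $O(\delta^{-2})$ evaluations of $G$, the iteration count of gradient descent with exact gradients.

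## 5 Conclusion

The rate of the ideal Gibbs gradient flow does not require a growing number of particles. With a sufficiently rich family of control variates, one particle can learn their coefficients while the target moves, and the sampling term disappears from the bound.

**Limitations.** We count Langevin time and model evaluations. We do not count memory or feature arithmetic, which grow with the horizon for infinite feature sets. The constant $R$ can be large, and our Sobolev bounds on it deteriorate with $d$. Theorem 4.1 uses the derivative $\partial_\theta\Phi^\theta$. Proposition 3.1 concerns estimation of the Gibbs law, and we do not prove that $1/T$ is optimal for optimization.

# Appendix

## A Notations

The operator $r\otimes\psi$ maps $h$ to $\langle\psi,h\rangle r$. Total variation is the dual norm of bounded functions. Constants $C$ may change from line to line. For $s>d/2$, we use that $H^s$ is an algebra and that $H^{s+j}$ embeds in $C_b^j$. We set

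$$\|f\|_{k,j}=\sup_x(1+\|x\|)^{-j}\|f\|_{H^k(B(x,1))}.$$

On the torus, this notation means the $H^k$ norm.

## B Technical lemma

We use two standard results.

*Harris' theorem* (Hairer and Mattingly, 2011). Suppose a Markov kernel satisfies $PJ\le\gamma J+K$, with $J\ge0$ and $\gamma<1$. Suppose also that $P(x,\cdot)\ge c\mu$ on $\{J\le J_0\}$, for a probability measure $\mu$, some $c>0$ and some $J_0>2K/(1-\gamma)$. Then its invariant law $\pi$ satisfies $|P^nf-\langle f,\pi\rangle|\le C\varrho^n(1+J)$ for $|f|\le1+J$, where $C$ and $\varrho<1$ depend only on these constants.

*Interior regularity* (Gilbarg and Trudinger, 2001, Theorem 8.10). Suppose $u\in H^1(B_2)$ solves $\Delta u+b\cdot\nabla u=f$, with $b\in C^{s-1,1}$. Then $\|u\|_{H^{s+2}(B_1)}\le C(\|u\|_{H^1(B_2)}+\|f\|_{H^s(B_2)})$, where $C$ depends on $d$, $s$ and the norm of $b$. By Caccioppoli's inequality, the $H^1$ norm can be replaced by the $L^2$ norm on a larger ball where the equation holds.

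**Lemma B.1 (Poisson equation).** *Under Assumption 3.1, for each $j$ there are $j'$ and $C$ with the following property. If $\|f\|_{s,j}\le1$, the equation $\mathcal L_\theta u=f-\langle f,\pi(\theta)\rangle$, $u(0)=0$, has a unique solution $S_\theta f$ of polynomial growth, and*

$$\|S_\theta f\|_{s+2,j'}\le C,\qquad \|S_\theta f-S_{\theta'}f\|_{s+2,j'}\le C\|\theta-\theta'\|.$$

*Proof.* Let $P_t$ be the semigroup of $\mathcal L_\theta$. On $\mathbb R^d$, the drift is $-x$ plus a uniformly bounded field. So each $J=(1+\|x\|^2)^k$ satisfies $\mathcal L_\theta J\le C-J$, uniformly in $\theta$. On the torus, take $J=0$. The density of $P_1$ is bounded below on compact sets, uniformly in $\theta$, because the drifts are uniformly locally bounded.

By Harris' theorem, $u=-\int_0^\infty(P_tf-\langle f,\pi(\theta)\rangle)\,dt$ converges and satisfies $|u|\le C(1+J)$. It lies in the domain of the generator in $L^2(\pi(\theta))$, hence in $H^1_{\rm loc}$, and solves the equation. Subtract $u(0)$. For uniqueness, a solution $w$ of $\mathcal L_\theta w=0$ with polynomial growth satisfies $w=P_tw\to\langle w,\pi(\theta)\rangle$.

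Now apply interior regularity on balls of radius $(1+\|x\|)^{-1}$. After rescaling, the coefficients are uniformly bounded. Covering unit balls by such balls gives the first estimate.

For the second, subtracting the two equations and using uniqueness gives

$$S_\theta f-S_{\theta'}f=S_\theta\big[\nabla_x\big(V(\cdot,\theta)-V(\cdot,\theta')\big)\cdot\nabla S_{\theta'}f\big].\tag{5}$$

We have $\|V(\cdot,\theta)-V(\cdot,\theta')\|_{H^{s+1}}\le M\|\theta-\theta'\|$. The algebra property and the first estimate conclude, after increasing $j'$. ∎

## C Proofs of the continuous-time results

### C.1 Proof of Theorem 3.1: tracking

We omit time indices and write $\pi=\pi(\theta_t)$, $U=U_{\theta_t}$, $\psi=\psi(X_t)$ and $v=\|\dot\theta_t\|$. Define

$$b=\nu-\pi,\qquad E=b/\alpha,\qquad e=U-W,\qquad z=e\psi,\qquad \xi=\delta_X-\pi-U\mathcal L_\theta\psi.$$

Then $\|\xi\|\le\beta(X)$ and

$$r=e\,\mathcal L_\theta\psi+\xi-b.\tag{6}$$

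**The Lyapunov function.** Set

$$\mathcal W=25\|e\|^2+\|E\|^2-2\langle E,z\rangle,\qquad \mathcal S=25\|e\|^2+\|E\|^2.$$

Since $\|z\|\le\|e\|$, we have

$$2\|E\|\|z\|\le\tfrac15\mathcal S,\qquad \mathcal W\ge\tfrac45\mathcal S,\qquad \mathcal W\ge\|E-z\|^2,\qquad \mathcal W\ge\tfrac{24}{25}\|E\|^2.\tag{7}$$

Initially, $\mathcal W_0\le25R^2+4+4R\le33R^2$.

**Evolution of the errors.** Assumption 2.1 gives $\sup|g_t|\le Lv$. Hence $\dot\pi=\mathcal T_t(\pi)$ holds in total variation, and therefore in $\mathcal E$. Moreover,

$$\mathcal T_t(\nu)-\mathcal T_t(\pi)=[\langle g_t,\nu\rangle]\,b+\big([\langle g_t,\nu\rangle]-\langle g_t,\pi\rangle\big)\pi-g_tb .$$

Each term has norm at most $Lv\|b\|$. So $D=(\mathcal T_t(\nu)-\mathcal T_t(\pi))/\alpha$ satisfies $\|D\|\le3Lv\|E\|$.

The path $U_{\theta_t}$ is locally Lipschitz in a Hilbert space, with $\|\dot U\|\le RLv$ almost everywhere. Put $h=\dot U+\lambda U$. Then $\|h\|\le2\lambda R$ and $\|\xi\|\le\lambda R$.

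With $y=\frac{25}{24}r+b$, equations (3b)–(3d) give

$$\dot E=y-\lambda E+D,\qquad \dot e=\tfrac1{24}\,r\otimes\psi-\lambda e+h.$$

Itô's formula, identity (6) and $\|\psi\|=1$ give

$$dz=(y-\lambda z+h\psi-\xi)\,dt+\sqrt2\,e\nabla\psi\,dB.$$

Finally, since $\langle e,r\otimes\psi\rangle=\langle z,r\rangle$,

$$\frac d{dt}\,25\|e\|^2=2\langle z,y-b\rangle-50\lambda\|e\|^2+50\langle e,h\rangle.$$

**Cancellation of the residual.** In $d\mathcal W$, the terms containing $y$ are

$$2\langle z,y\rangle+2\langle E,y\rangle-2\langle y,z\rangle-2\langle E,y\rangle=0.$$

This is the step that removes the sampling variance. For a continuous local martingale $N$, we are left with

$$d\mathcal W=\Big(-2\lambda\mathcal W-2\alpha\langle E,z\rangle+2\langle E-z,D\rangle+50\langle e,h\rangle+2\langle E,\xi-h\psi\rangle\Big)dt+dN.$$

By (7), the second and third terms sum to at most

$$\tfrac14\alpha\mathcal W+7Lv\,\mathcal W\le\tfrac12\lambda\mathcal W.$$

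The last two sum to at most

$$2\lambda R\,(50\|e\|+3\|E\|)\le2\lambda R\sqrt{109\,\mathcal S}\le\tfrac12\lambda\mathcal W+300\lambda R^2.$$

Therefore

$$d\mathcal W\le\lambda(300R^2-\mathcal W)\,dt+dN.\tag{8}$$

**Integrating against the gain.** Write $\lambda=\alpha/2+w$, where $w=14Lv+\beta(X)$. By (3d),

$$\alpha\lambda+3\dot\alpha=4\alpha w-\alpha^2\le4w^2.$$

The nonnegative process $\mathcal Y=\alpha(\mathcal W+900R^2)$ thus satisfies

$$d\mathcal Y\le\big(-\alpha^2\mathcal W+300R^2(\alpha\lambda+3\dot\alpha)\big)dt+\alpha\,dN\le\big(-\tfrac{24}{25}\|b\|^2+1200R^2w^2\big)dt+\alpha\,dN.$$

Localize the martingale, take expectations, and use monotone convergence. Since $\mathcal Y_0\le933R^2$,

$$\mathbb E\int_0^\tau\|b\|^2dt\le1250R^2\Big(1+\mathbb E\int_0^\tau w^2dt\Big).$$

We conclude with $w^2\le392L^2v^2+2\beta(X)^2$ and $1250\cdot392=700^2$. ∎

### C.2 Proofs of Theorem 3.2 and Corollary 3.1

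**Evolution of the loss.** Write $\widehat\Gamma=\Gamma(\nu_t,\theta_t)$. Then

$$\frac d{dt}\ell(\theta_t)=-\frac\varepsilon2\Big(\|\nabla\ell\|^2+\|\widehat\Gamma\|^2-\|\widehat\Gamma-\nabla\ell\|^2\Big),\qquad \|\widehat\Gamma-\nabla\ell\|\le L_\Gamma\|b\|.$$

Let $\tau$ be the minimum of $T$ and the first time at which $\int_0^t\|\widehat\Gamma\|^2$ reaches $k$. Theorem 3.1 and $\ell\ge0$ give

$$\mathbb E\int_0^\tau\big(\|\nabla\ell\|^2+\|\widehat\Gamma\|^2\big)dt\le\frac{2\ell(\theta_0)}\varepsilon+(700RL_\Gamma)^2\Big(1+\mathbb E\int_0^\tau\big(L^2\varepsilon^2\|\widehat\Gamma\|^2+\beta(X_t)^2\big)dt\Big).$$

The term in $\|\widehat\Gamma\|^2$ on the right is finite and has coefficient at most one, so it is absorbed on the left. Letting $k\to\infty$ proves Theorem 3.2.

**Fixed target.** Here $v=0$, so the proof of (8) does not use Assumption 2.1, and $\alpha,\lambda$ are deterministic. The process $\exp(\int_0^t\lambda)(\mathcal W_t-300R^2)$ is a local supermartingale, bounded below on bounded intervals. Hence $\mathbb E\mathcal W_t\le300R^2$.

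The function $2\beta+2/(t+2)$ is a supersolution of $\dot\alpha=\alpha(\beta-\alpha/2)$, so it bounds $\alpha_t$. Corollary 3.1 follows from $\|b\|^2\le\frac{25}{24}\alpha^2\mathcal W$. ∎

### C.3 Proof of Theorem 3.3: smooth models

**Test functions.** In case (a), take $\mathcal G=H^s$, with its norm rescaled to dominate the supremum norm. The algebra property gives Assumption 2.1.

In case (b), let $C_s\ge1$ bound the algebra and embedding constants of $H^s$, and put $B=2C_s\|\phi\|_{H^s}$. Let $\mathcal G$ consist of the functions

$$f=\sum_{k\ge1}\langle c_k,(\phi/B)^{\otimes k}\rangle,$$

where $\|f\|_{\mathcal G}^2$ is the infimum of $\sum_k\|c_k\|^2$ over such representations. The $k$-th tensor has supremum norm and $H^s$ norm at most $2^{-k}$. So $\sup|f|\le\|f\|_{\mathcal G}$, and the inclusion $\mathcal G\to H^s$ has Hilbert–Schmidt norm at most one. The function $\langle a,\phi\rangle$ has norm at most $B\|a\|$, and multiplication by it sends $c_k$ to $Ba\otimes c_k$. This gives Assumption 2.1.

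**Features.** On $\mathbb R^d$, fix $\rho\ge1$ and a rescaled smooth cutoff equal to one on $B(0,\rho)$ and supported in $B(0,2\rho)$. Multiply $S_\theta f$ by this cutoff and periodize with period $6\rho$, to obtain $\widetilde S_\theta f$. On $\mathbb T^d$, put $\widetilde S_\theta=S_\theta$ and $\rho=1$. By Lemma B.1, $\widetilde S_\theta:H^s\to H^{s+2}$ has operator norm at most $C\rho^C$, and is $C\rho^C$-Lipschitz in $\theta$ for that norm.

Let $(\varphi_k)$ be the real orthonormal Fourier basis of the relevant torus, with $(1-\Delta)\varphi_k=\omega_k^2\varphi_k$. In case (a), choose $\kappa$ with

$$d/2<\kappa<s+2-d/2,$$

which is possible because $s>d-2$. The inclusion $H^{s+2}\to H^\kappa$ has squared Hilbert–Schmidt norm $\sum_k\omega_k^{-2(s+2-\kappa)}\le C\rho^d$. In case (b), choose $\kappa=s+2$. In both cases, $\widetilde S_\theta:\mathcal G\to H^\kappa$ is bounded and Lipschitz in Hilbert–Schmidt norm, with constant $C\rho^C$.

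For a frequency cutoff $\Omega$, define

$$\psi=c^{-1}\big(\omega_k^{-\kappa}\varphi_k\big)_{\omega_k\le\Omega},\qquad U_\theta^*f=c\,\big(\omega_k^\kappa\langle\widetilde S_\theta f,\varphi_k\rangle\big)_{\omega_k\le\Omega}.$$

Sines and cosines occur in pairs, so a constant $c$ makes $\|\psi\|\equiv1$. Since $\kappa>d/2$, we have $c\le C$. The bounds on $U_\theta$ in Assumption 2.2 therefore hold with $R=C\rho^C$, independently of $\Omega$.

**The defect.** The function $\langle f,U_\theta\psi\rangle$ is the Fourier truncation of $\widetilde S_\theta f$. Because $s>d/2$, it converges to $\widetilde S_\theta f$ in $C^2$ as $\Omega\to\infty$, uniformly in $\theta$ and in $\|f\|_{\mathcal G}\le1$. Its $C^2$ norm is always at most $C\rho^C$.

On $\mathbb T^d$, we can thus take $\beta=T^{-1/2}$. In case (b), or if $s>d$, we can choose $\kappa>d/2+2$. Then $\psi$ is $C^2$ for $\Omega=\infty$, and $\beta=0$.

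On $\mathbb R^d$, we can take

$$\beta(x)=T^{-1/2}+C\rho^C(1+\|x\|)\mathbf 1_{\|x\|\ge\rho}.$$

The function $J=e^{\|x\|^2/4}$ satisfies $\mathcal L_\theta J\le C-J$ for all $\theta$. Hence $\sup_t\mathbb EJ(X_t)\le C$ along any adapted parameter path. Choosing $\rho$ as a large multiple of $\sqrt{\log2T}$ gives $\mathbb E\beta(X_t)^2\le C/T$.

In each case, Theorem 3.2 with $\varepsilon=(700RLL_\Gamma)^{-1}$ concludes. ∎

### C.4 Proof of Proposition 3.1: lower bound

Partition the torus into $k^d$ equal cubes. By Brownian scaling, the path meets at most $C$ cubes on average during a time interval of length $k^{-2}$. Up to time $T$, it therefore meets at most $C_1Tk^2$ cubes on average. Take $k=\lceil(4C_1T)^{1/(d-2)}\rceil$. By Markov's inequality, at least half of the cubes are unvisited with probability at least $1/2$.

On this event, let $f$ be the sum of rescaled copies of a fixed nonnegative smooth bump, one in each unvisited cube. Then $\langle f,\nu\rangle=0$ and $\langle f,\pi\rangle\ge c$. Also $\|f\|_{H^s}\le Ck^s$, by differentiation for integer $s$ and by interpolation otherwise. Thus $\|\nu-\pi\|_{H^{-s}}\ge ck^{-s}$ on this event. ∎

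## D Proof of Theorem 4.1: discrete time

Let $\mathbb E_k$ denote expectation given everything before $X_k$ is drawn. Constants depend only on $R$. The boundedness of $G$ justifies (4). It follows that $m$, $Dm$ and $\nabla\ell$ are $C$-Lipschitz.

**Regression residuals.** Put $\varphi_k=(1,\Psi_k)$, $D_k=Q_{\theta_k}-\widehat Q_k$ and $\xi_k=G_k-Q_{\theta_k}\varphi_k$. Then $r_k=D_k\varphi_k+\xi_k$ and $\|\varphi_k\|^2\le2$. Since $\|\xi_k\|\le3R$, the sampling hypothesis gives $\mathbb E_k\|\xi_k\|^2\le\sigma^2+9R^2\eta$.

The projection is nonexpansive and fixes $Q_{\theta_k}$, so

$$\|Q_{\theta_k}-\widehat Q_{k+1}\|^2\le\|D_k\|^2-\tfrac12\langle r_k,r_k-\xi_k\rangle+\tfrac18\|r_k\|^2\le\|D_k\|^2-\tfrac14\|r_k\|^2+\tfrac12\|\xi_k\|^2.$$

Replacing $Q_{\theta_k}$ by $Q_{\theta_{k+1}}$ on the left adds at most $4R^2\eta$. Summing over $k$ gives

$$\sum_{k<K}\mathbb E\|r_k\|^2\le C(1+K\eta+K\sigma^2).\tag{9}$$

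**Evolution of the moment error.** Let $b_k=\widehat m_k-m(\theta_k)$. The function $G^{\theta_k}-\widehat A_k\Psi^{\theta_k}$ is bounded by $2R$ and has mean $\bar G_{\theta_k}$ under $\pi(\theta_k)$. So $\|\mathbb E_kY_k-\bar G_{\theta_k}\|\le2R\eta$. Since $Y_k-r_k$ is known before the draw, the conditional variance of $Y_k$ is at most $\mathbb E_k\|r_k\|^2$.

The argument of $\Pi$ in step 5 is affine in $Y_k$. Its linear part is known before the draw and has operator norm at most $C\eta$. At $Y_k=\bar G_{\theta_k}$, by (4), this argument equals

$$m(\theta_k)+Dm(\theta_k)a_k+\big(1-2R\eta+\langle\bar G^3,a_k\rangle\big)b_k.$$

The first two terms are within $C\eta^2$ of $m(\theta_{k+1})$, which $\Pi$ fixes. The factor in front of $b_k$ has modulus at most $1-R\eta$. The bias–variance decomposition gives

$$\begin{aligned}\mathbb E_k\|b_{k+1}\|^2&\le\big((1-R\eta)\|b_k\|+C\eta^2\big)^2+C\eta^2\mathbb E_k\|r_k\|^2\\&\le(1-R\eta)\|b_k\|^2+C\eta^3+C\eta^2\mathbb E_k\|r_k\|^2.\end{aligned}$$

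Unrolling this recursion and using (9), we obtain $\mathbb E\|b_k\|^2\le R^2(1-R\eta)^k+c_k$, where $c_k\ge0$ and $\sum_{k<K}c_k\le C(\eta+K\eta^2+K\eta\sigma^2)$. By Cauchy–Schwarz,

$$\frac1K\sum_{k<K}\mathbb E\|b_k\|\le C\Big(\frac1{K\eta}+\eta+\sigma\sqrt\eta\Big).\tag{10}$$

**Bounding the loss.** We have $\|H_{\theta_k}(\widehat m_k)-\nabla\ell(\theta_k)\|\le R\|b_k\|$. The normalized step therefore satisfies

$$\ell(\theta_{k+1})\le\ell(\theta_k)-\eta\|\nabla\ell(\theta_k)\|+2R\eta\|b_k\|+C\eta^2.$$

Summing and using (10) proves the bound. The stated choice of $\eta$ makes it $O\big(K^{-1/2}+(\sigma^2/K)^{1/3}\big)$. ∎

**The case $\sigma=0$.** On $\mathbb T^d$, take the features of Appendix C.3 with $\kappa=s+2$ and $\Omega=\infty$. Then $\mathcal L_\theta\psi$ is uniformly bounded and has zero mean under $\pi(\theta)$. Divide it by a constant to obtain $\Psi^\theta$. Lemma B.1, applied to each component of $G^\theta$, gives $G^\theta-\bar G_\theta=A_\theta\Psi^\theta$. If $\theta\mapsto G^\theta$ is bounded and Lipschitz in $H^s$, then $Q_\theta$ is bounded and Lipschitz in Hilbert–Schmidt norm, as Assumption 4.1 requires.
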